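# The Cost of Combining Consistency and Relative Margins in Multi-class Support Vector Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

The comparison of multi-class support vector machines (SVMs) by Doğan, Glasmachers, and Igel brings out three desirable properties: Fisher consistency, universal consistency under strong regularization, and correct classification of linearly separable data in the plane. We determine what it costs to combine them in those authors' template for training problems. We consider $d\ge3$ classes, sum-to-zero decision functions without offsets, the arg max rule, and all losses that are sums of maxima of hinge terms with linear margins. Each hinge term contributes one dual variable.

Any two of the properties can be had with $d-1$ dual variables per training example. All three together require $2^{d-1}-1$, and a known loss attains this number. For losses that treat the classes symmetrically, the first and third properties already force this number. Even without symmetry, no plain sum of hinge terms has these two properties.

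The bounds follow from a structure theorem. A Fisher consistent machine that solves the separable problems determines a Markov chain on the classes, and the hitting distributions of this chain prescribe margins that the loss must contain. Conversely, every irreducible chain with uniform stationary distribution yields such a machine.

**Keywords:** support vector machines, multi-class classification, Fisher consistency, lower bounds

## 1. Introduction

The binary support vector machine (SVM, Cortes and Vapnik, 1995) achieves two things with a single hinge loss. It separates separable training data when the regularization is weak enough, and its loss is Fisher consistent. The classical extensions to $d\ge3$ classes lose one of these properties. The machines of Weston and Watkins (WW, 1999) and Crammer and Singer (CS, 2002) separate such data but are not Fisher consistent (Liu, 2007; Tewari and Bartlett, 2007). The machine of Lee, Lin, and Wahba (LLW, 2004) is Fisher consistent but can fail on separable data.

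Doğan et al. (2016) placed these and other machines in a common framework with a single template for the dual problem. In their experiments, the Fisher consistent machines misclassify a noise-free problem on the unit circle for all tested regularization parameters. They also showed that several machines, including WW and LLW, are universally consistent under strong regularization. They read their results as a hint that sums of margin violations are better suited to consistency than maxima. Since the template allows for new machines, it is natural to ask whether a better choice of margins and aggregation combines all these advantages at a similar size.

Later work combined them at a much larger size. Fathony et al. (2016) introduced a Fisher consistent loss that is a maximum over all nonempty sets of classes (see also Duchi et al., 2018). The work closest to ours is that of Nowak-Vila et al. (2022). For the 0-1-loss, their restricted max-margin loss keeps only the sets containing the true class, which leaves $2^{d-1}-1$ hinge terms. They remark, for three classes, that only necessary pieces remain. We are not aware of a previous lower bound that allows arbitrary margins and arbitrary sums of maxima.

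Other related studies address different quantities. Ramaswamy and Agarwal (2016) bound the number of scores that a consistent convex loss needs. Long and Servedio (2013) distinguish Fisher consistency from consistency on separable problems. Finocchiaro et al. (2019) and Wang and Scott (2020) identify the discrete problems for which piecewise linear losses are consistent.

We show that $2^{d-1}-1$ is optimal among sums of maxima of hinge terms, for sum-to-zero machines without offsets that use the arg max rule. We also show that a maximum is indispensable in this setting: every Fisher consistent sum of hinge terms misclassifies some separable sample on the circle, for every value of the regularization parameter.

Section 2 fixes the class of machines and the three properties. Section 3 derives the structure of Fisher consistent machines that solve separable problems. Section 4 turns this structure into bounds on the dual problem, and Section 5 concludes.

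## 2. A Framework for Counting Dual Variables

Let $Y=\{1,\dots,d\}$ with $d\ge3$. We write $e_c$ for the unit vectors of $\mathbb R^d$, $\mathbf 1_S$ for the indicator vector of $S\subset Y$, and $\mathbf 1=\mathbf 1_Y$. Scores lie in the sum-to-zero space
$$E=\{u\in\mathbb R^d:\langle \mathbf 1,u\rangle=0\}.$$
Given a kernel $k$ and data $(x_1,y_1),\dots,(x_\ell,y_\ell)$, a machine minimizes
$$\frac12\|f\|^2+C\sum_{i=1}^{\ell}L_{y_i}(f(x_i))\tag{1}$$
over functions $f:X\to E$ with components in the reproducing kernel Hilbert space of $k$. There are no offset terms. The machine predicts a class with maximal score.

### 2.1 Multi-class Loss Functions

**Definition 1 (template loss)** *A template loss is given by finite sums*
$$L_y(u)=\sum_r G_{y,r}(u),\qquad G_{y,r}(u)=\max\Big\{0,\ \max_{j\in P_y^r}\big(\gamma_{y,j}-\langle\nu_{y,j},u\rangle\big)\Big\},$$
*with disjoint finite index sets $P_y^r$, target margins $\gamma_{y,j}\in\mathbb R$, and margin vectors $\nu_{y,j}\in E$. We call the $G_{y,r}$ the groups of class $y$ and put $n_y=\sum_r|P_y^r|$.*

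The dual of (1) has variables $\alpha_{i,j}\ge0$ with constraints $\sum_{j\in P^r_{y_i}}\alpha_{i,j}\le C$. This is problem (5) of Doğan et al. (2016), with disjoint index sets as for all aggregation operators in their Definition 4. Thus $n_y$ is the number of dual variables of an example with label $y$. Sum aggregation corresponds to groups with one hinge term each, and maximum aggregation to a single group.

We allow any number of margins. Requiring $\nu_{y,j}\in E$ is no restriction, because the scores lie in $E$. We regard the constant $0$ in each group as a term with margin vector $0$, although it is not counted in $n_y$. From now on, every machine has a template loss.

**Definition 2 (relative margin)** *A margin vector $\nu$ of class $y$ is relative if $\nu_c\le0$ for all $c\ne y$.*

In this case $\langle\nu,u\rangle=\sum_{c\neq y}|\nu_c|(u_y-u_c)$ is a non-negative combination of the pairwise margins used by WW and CS.

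### 2.2 Three Properties of a Machine

For a non-zero vector $p\ge0$ of class weights, let $M(p)$ be the set of minimizers of $\sum_yp_yL_y$ over $E$. It is a nonempty polyhedron, since this function is convex, piecewise linear, and non-negative.

**Definition 3** *We consider the following properties.*

- **(F)** *Fisher consistency: $\arg\max u\subset\arg\max p$ for all $p$ and all $u\in M(p)$.*
- **(K)** *Consistency in the kernel density regime: with Gaussian kernels on a Euclidean space, the machine is universally consistent for some sequence of bandwidths and some sequence $C(\ell)>0$ with $\ell\, C(\ell)\to0$.*
- **(S)** *Separation: for every linearly separable sample on the unit circle, there is a $C>0$ for which the machine with linear kernel classifies the sample correctly.*

A sample is linearly separable if some linear $f$ satisfies $f_{y_i}(x_i)>f_c(x_i)$ for all $i$ and all $c\ne y_i$. Property (K) is a weak form of the conclusion of Theorem 8 of Doğan et al. (2016), and (S) formalizes their noise-free circle test. We call a machine *symmetric* if its loss is unchanged when labels and scores are permuted in the same way.

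Table 1 lists the machines that appear in our main theorem.

| machine | (F) | (K) | (S) | dual variables per example |
|---|---|---|---|---|
| LLW | yes | yes | no | $d-1$ |
| WW | no | yes | yes | $d-1$ |
| path machine (Section 3.4) | yes | no | yes | $d-1$ |
| restricted max-margin | yes | yes | yes | $2^{d-1}-1$ |

Table 1: Machines with two or three of the properties. By Theorem 11, the number in the last row cannot be reduced.

## 3. A Closer Look at Fisher Consistent Machines

We first show that a Fisher consistent loss is affine near the origin. We then show that, under (S), this affine piece prescribes margins throughout the loss.

### 3.1 The Loss Near the Origin

We use three elementary facts.

- **(P1)** For each $p$, we have $M(p')\subset M(p)$ for all $p'\ge0$ sufficiently close to $p$.
- **(P2)** If $p>0$, then every group is affine on $M(p)$.
- **(P3)** If $p>0$ and $\xi\in\mathbb R^d$, then for small $\varepsilon>0$ the set $M(p+\varepsilon\xi)$ consists of the minimizers of $\sum_y\xi_yL_y$ over $M(p)$.

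For (P1), note that the set of weights for which a given $u$ is optimal is closed. By the condition $0\in\sum_yp_y\partial L_y(u)$, it depends only on which terms attain their group's maximum at $u$. There are thus finitely many such sets, and a small neighborhood of $p$ misses those that do not contain $p$. Fact (P2) holds because convex functions with a constant positively weighted sum are affine. Fact (P3) follows from (P1).

Write $L=(L_1,\dots,L_d)$. For $p>0$, let $T_p\subset E$ be the span of the differences of points in $M(p)$. By (P2) there is a linear map $A_p:T_p\to\mathbb R^d$ with
$$L(u')-L(u)=-A_p(u'-u)\qquad\text{for }u,u'\in M(p).$$
The next lemma adapts the perturbation argument behind the dimension bounds of Ramaswamy and Agarwal (2016).

**Lemma 4** *Assume (F) and let $p>0$. The image of $A_p$ contains every vector of $E$ that is supported on $\arg\max p$.*

**Proof** Let $\xi$ be orthogonal to the image. Then $\sum_y\xi_yL_y$ is constant on $M(p)$, so $M(p\pm\varepsilon\xi)=M(p)$ by (P3). Take $u\in M(p)$ and $c\in\arg\max u$. By (F), the class $c$ maximizes each of $p$, $p+\varepsilon\xi$, and $p-\varepsilon\xi$. Hence $\xi$ is constant on $\arg\max p$, and it is orthogonal to all vectors in the statement. ■

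**Lemma 5** *Assume (F). Then $0$ is an interior point of $M(\mathbf 1)$ in $E$, and*
$$L(u)=L(0)-\Lambda u\qquad\text{for }u\in M(\mathbf 1),\tag{2}$$
*where $\Lambda$ is a $d\times d$ matrix with zero row and column sums that maps $E$ bijectively onto $E$.*

**Proof** By Lemma 4, the image of $A_{\mathbf 1}$ contains $E$. Comparing dimensions shows that $T_{\mathbf 1}=E$ and that $A_{\mathbf 1}$ is a bijection of $E$. Extend it by $\Lambda\mathbf 1=0$. On $M(\mathbf 1)$ the components of $L$ are non-negative with constant sum. Since $\Lambda$ is injective on $E$, the set $M(\mathbf 1)$ is compact.

Let $\Pi$ be the Euclidean projection onto $M(\mathbf 1)$. By Brouwer's theorem there is a point $u\in M(\mathbf 1)$ with $u=\Pi(u-\Lambda^\top u)$. It satisfies
$$\langle u,\Lambda(u'-u)\rangle\ge0\qquad\text{for all }u'\in M(\mathbf 1).$$
By (P3), this means $u\in M(\mathbf 1-\varepsilon u)$. Property (F) implies that a maximal component of $u$ is also minimal. Thus $u=0$, which proves (2).

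If $0$ were a boundary point, it would minimize a non-zero linear functional over $M(\mathbf 1)$. This functional can be written as $-\langle\xi,\Lambda\,\cdot\,\rangle$ with $0\ne\xi\in E$. Then $0\in M(\mathbf 1+\varepsilon\xi)$, and (F) would make every class a maximizer of $\xi$. This is impossible. ■

We call $\Lambda$ the *central matrix* of the machine and write $\Lambda_y$ for its rows. No row vanishes, because $\Lambda$ maps onto $E$. On $M(\mathbf 1)$, each group coincides with one of its terms, whose margin vector we call the *central margin* of the group. The central margins of class $y$ sum to $\Lambda_y$.

**Lemma 6** *If a loss equals $L(0)-\Lambda u$ near $0$ with*
$$\Lambda=\beta\big(I-\tfrac1d\mathbf 1\mathbf 1^\top\big),\qquad\beta>0,\tag{3}$$
*then the machine has (K). Conversely, the central matrix of a machine with (F) and (K) has the form (3).*

**Proof** In both cases the loss is affine near $0$. For a Gaussian kernel, the function
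$$f=C\sum_i\Lambda_{y_i}\,k(x_i,\cdot)$$
has values of size $O(\ell C)$. If $\ell C$ is small, these values lie in the affine region and the gradient of (1) vanishes at $f$. So $f$ is the solution.

Under (3), the machine predicts a class $c$ maximizing $\sum_{i:y_i=c}k(x_i,x)$. This is the kernel rule. On $\mathbb R^s$ it is universally consistent for bandwidths $\sigma\to0$ with $\ell\sigma^s\to\infty$ (Devroye et al., 1996, Theorem 10.1; Doğan et al., 2016, Theorem 8).

For the converse, concentrate the inputs on one point with class probabilities $p$. The score there is $\ell C\Lambda^\top\hat p$, where $\hat p$ contains the empirical class frequencies. If $p$ has a unique mode, then (K) and the law of large numbers force this mode to maximize $\Lambda^\top p$. By continuity, $\arg\max p\subset\arg\max\Lambda^\top p$ for all $p$.

For $p$ proportional to $\mathbf 1-e_y$, the vector $\Lambda^\top p$ is a positive multiple of $-\Lambda_y$. Thus the entries $-\Lambda_{yc}$, $c\neq y$, share a common value, which is the maximum of $-\Lambda_y$. This value is positive because $0\ne\Lambda_y\in E$. The zero column sums make it independent of $y$. ■

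### 3.2 Circle Problems

For Fisher consistent machines, the circle test detects every margin that is not relative.

**Theorem 7** *Assume (F). If all margins are relative, then the machine with linear kernel classifies every linearly separable sample, in any dimension, correctly for all sufficiently large $C$. Otherwise, there is a linearly separable sample of $d+2$ points on the unit circle on which it makes an error for every $C>0$.*

**Proof** Suppose that all margins are relative. For a sufficiently large multiple $f^*$ of a separating function, all terms with non-zero margin vector are negative on the sample. So $f^*(x_i)$ minimizes $L_{y_i}$ for every $i$. The solution $f^C$ of (1) therefore has norm at most $\|f^*\|$, and its total loss exceeds the minimum by at most $\|f^*\|^2/(2C)$. Every limit point of $f^C(x_i)$ as $C\to\infty$ thus lies in $M(e_{y_i})$. By (F), it has $y_i$ as its unique maximal component. This proves the first claim.

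Now suppose that some margin is not relative. After renumbering, a class $y<d$ has a term $\gamma-\langle\nu,u\rangle$ with $\nu_d>0$. For small $\theta>0$, choose $0<\phi_1<\dots<\phi_{d-1}\le\theta$ and take the points

- $x_c=(\sin\phi_c,\cos\phi_c)$ with label $c$, for $c=1,\dots,d-1$;
- $x_\pm=(\pm\cos\theta,-\sin\theta)$ with label $d$;
- $x_0=(1,0)$ with label $d-1$.

They are separated by the weight vectors $x_c$ for $c<d$ and $(0,-2/\sin\theta)$ for class $d$.

Write the solution of (1) as $f(x)=x^{(1)}a+x^{(2)}b$ with $a,b\in E$. Suppose that the true label has a maximal score at every sample point. The constants in the following estimates depend only on the loss, and not on $C$ or $\theta$.

Put $t=\max_c(b_c-b_d)$. The conditions at $x_\pm$ give
$$|a_c-a_d|\le(b_c-b_d)\tan\theta\le t\tan\theta .$$
The condition at $x_c$ gives $b_{c'}-b_c\le|a_c-a_{c'}|\tan\theta$ for all $c'$. Consequently,
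$$a=O(\theta t),\qquad b=t\big(\tfrac1d\mathbf 1-e_d\big)+O(\theta t).$$
The loss at $x_y$ is at least $\gamma+t\nu_d-O(\theta t)$, while the total loss is at most that of $f=0$. Hence $t=O(1)$ for small $\theta$. The scores at $x_0$ and $x_\pm$ are then $O(\theta)$ and lie in the interior of $M(\mathbf 1)$.

Consider moving $(a,b)$ in the direction
$$\Big(\Lambda_{d-1},\ -\frac{\langle a,\Lambda_{d-1}\rangle}{\|b\|^2}\,b\Big).$$
If $t=0$, then $a=b=0$ and we take the second component to be zero. This direction is orthogonal to $(a,b)$, so the regularizer has derivative zero along it. Its second component is $O(\theta)$.

By (2), the loss at $x_0$ has derivative $-\|\Lambda_{d-1}\|^2$. The losses at $x_\pm$ sum to $2L_d(0)+2\sin\theta\,\langle\Lambda_d,b\rangle$, which has derivative $O(\theta)$. The scores at $x_1,\dots,x_{d-1}$ move at speed $O(\theta)$, so their losses have one-sided derivative $O(\theta)$ by Lipschitz continuity. For small $\theta$ the total derivative is negative, contradicting optimality. ■

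Thus a Fisher consistent machine has (S) exactly if all its margins are relative. The first part of the proof uses (F) only for $p=e_y$, so it also shows that WW has (S).

### 3.3 Margins and Markov Chains

Assume (F) and (S). Since all margins are relative, every subgradient $g\in E$ of $L_y$ satisfies
$$g_c\ge0\qquad\text{for }c\neq y.\tag{4}$$
In particular, $w_{yc}=-\Lambda_{yc}\ge0$ for $c\ne y$. We regard these numbers as the transition rates of a continuous-time Markov chain on $Y$, so that
$$(\Lambda v)_y=\sum_{c\ne y}w_{yc}(v_y-v_c).$$
The zero column sums say that the uniform distribution is stationary.

**Lemma 8** *Assume (F) and (S). Then the chain is irreducible, and $A_p$ is injective for every $p>0$.*

**Proof** Take $u$ in the relative interior of $M(p)$ and subgradients $g^y\in\partial L_y(u)$ with $\sum_yp_yg^y=0$. Call $B\subset Y$ closed if $g^y_c=0$ for all $y\in B$ and $c\notin B$.

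Suppose that a nonempty proper subset $B$ is closed. The vector $\sum_{y\in B}p_yg^y$ vanishes outside $B$. It also equals $-\sum_{y\notin B}p_yg^y$, so it is non-positive on $B$ by (4). As it lies in $E$, it is zero. Therefore $u$ remains optimal when the weights in $B$ are multiplied by any positive factor. A large factor puts all modes in $B$, and a small one puts them all outside $B$. This contradicts (F).

For $p=\mathbf 1$ we have $g^y=-\Lambda_y$, which proves irreducibility. For general $p$, let $A_pv=0$. Each $L_y$ is constant on a segment through $u$ extending in both directions $\pm v$, so
$$0=\langle g^y,v\rangle=\sum_{c\neq y}g^y_c(v_c-v_y).$$
By (4), the set $\arg\max v$ is closed. Hence $v$ is constant, and $v\in E$ gives $v=0$. ■

We recall some standard facts about finite irreducible chains. For nonempty $S\subset Y$, let $h_S(c,s)$ be the probability that the chain started in $c$ first visits $S$ at $s$, with $h_S(s,s)=1$. A vector $v$ is *harmonic off $S$* if $(\Lambda v)_c=0$ for all $c\notin S$. Its values on $S$ can be chosen freely, and
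$$v_c=\sum_{s\in S}h_S(c,s)v_s .$$
The minimum principle states that $v$ attains its minimum on $S$ whenever $(\Lambda v)_c\ge0$ for all $c\notin S$.

The *sweep* of $\nu\in E$ onto $S$ is the vector $\nu^S$ supported on $S$ with
$$\nu^S_s=\sum_{c\in Y}\nu_c\,h_S(c,s)\qquad(s\in S).\tag{5}$$
It is the only vector supported on $S$ that has the same inner product as $\nu$ with all vectors harmonic off $S$. If $\nu$ is relative for a class $y\in S$, then so is $\nu^S$. Sweeping is the balayage of potential theory. Applied to the rows of $\Lambda$, it is known as Kron reduction (e.g., Dörfler and Bullo, 2013).

**Theorem 9** *Assume (F) and (S). Let $G$ be a group of class $y$ with central margin $\nu$. For every set $S\subset Y$ containing $y$, the group $G$ has a term with margin vector $\nu^S$.*

**Proof** We follow the minimizers while the weights outside $S$ decrease. Consider the convex set
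$$\mathcal P=\{p>0:S\subset\arg\max p\},$$
which contains $\mathbf 1$. Let $v\in E$ be harmonic off $S$. Then $\Lambda v\in E$ is supported on $S$. By Lemmas 4 and 8, each $p\in\mathcal P$ has a unique $v_p\in T_p$ with $A_pv_p=\Lambda v$. Let $\tau_p$ be the slope of the affine function $G|_{M(p)}$ in direction $v_p$.

If $p'\in\mathcal P$ is close to $p$, then $M(p')\subset M(p)$ by (P1). Hence $A_{p'}$ is a restriction of $A_p$, which gives $v_{p'}=v_p$ and $\tau_{p'}=\tau_p$. Both quantities are locally constant on the connected set $\mathcal P$, and thus constant. Evaluating them at $p=\mathbf 1$ yields
$$v\in T_p\quad\text{and}\quad\tau_p=-\langle\nu,v\rangle\qquad\text{for all }p\in\mathcal P,\tag{6}$$
where $\tau_p$ is now the slope in direction $v$ itself.

Choose $p=\mathbf 1_S+\varepsilon\mathbf 1_{Y\setminus S}$ with $0<\varepsilon<1$ so small that $M(p)\subset M(\mathbf 1_S)$. Take $u$ in the relative interior of $M(p)$. There are subgradients $g^s\in\partial L_s(u)$, $s\in S$, with $\sum_{s\in S}g^s=0$. By (4), their components outside $S$ are non-negative, so these components all vanish.

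The vector $-g^y$ is a sum, over the groups of class $y$, of convex combinations of margin vectors active at $u$. All these margin vectors are non-positive outside $S$. Therefore $G$ has an active term whose margin vector $\nu'$ is supported on $S$.

This term is an affine minorant of $G$ that touches it at the relative interior point $u$. It thus has the same slopes as $G$ on $M(p)$. By (6), $\langle\nu',v\rangle=\langle\nu,v\rangle$ for every $v\in E$ harmonic off $S$. The same holds for $v=\mathbf 1$. Hence $\nu'=\nu^S$. ■

### 3.4 The Converse: A Machine for Every Chain

The margins prescribed by Theorem 9 also suffice for consistency. Start with any irreducible chain with uniform stationary distribution, and let $\Lambda$ be its matrix. Put
$$q(v)=\tfrac1d\mathbf 1+\Lambda v,$$
a vector whose components sum to one. For nonempty $S$, let $U_S(u)\in\mathbb R^d$ be the vector that agrees with $u$ on $S$ and satisfies $q_c(U_S(u))=0$ for $c\notin S$. This linear system has a unique solution by the minimum principle. Define
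$$L_y(u)=\max_{S\ni y}\big\{1-q_y(U_S(u))\big\}.\tag{7}$$

The set $S=\{y\}$ contributes the constant $0$. The linear part of $U_S$ is harmonic extension, so the term for $S$ has margin vector $(\Lambda_y)^S$. Thus (7) is a template loss with relative margins. Among terms with equal margin vectors, only one with the largest target margin needs to be kept.

**Theorem 10** *The machine (7) has (F) and (S), and its central matrix is $\Lambda$. For every probability vector $p$, every $u\in E$, and every $c\in\arg\max u$,*
$$\max_yp_y-p_c\le d\,\Big(\sum_yp_yL_y(u)-\min_{u'}\sum_yp_yL_y(u')\Big).$$

**Proof** First let $q(u)\ge0$. The minimum principle gives $u\ge U_S(u)$, with equality at $y\in S$. Hence $q_y(U_S(u))\ge q_y(u)$, and the maximum in (7) is attained at $S=Y$. So $L_y(u)=1-q_y(u)$, in particular near $0$. Since $\Lambda$ maps $E$ onto $E$, the map $q$ attains every unit vector. The minimal risk is therefore at most $1-\max_yp_y$.

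For arbitrary $u$ we use a smallest majorant, as in optimal stopping (Dynkin and Yushkevich, 1969). Consider the vectors $v$ with
$$u\le v\le(\max_yu_y)\mathbf 1,\qquad q(v)\ge0.$$
This compact set contains $(\max_yu_y)\mathbf 1$. Choose a member $v$ with minimal component sum, and let $B=\{s:v_s=u_s\}$. The set $B$ contains $\arg\max u$. For $s\notin B$ we have $q_s(v)=0$, since otherwise $v_s$ could be lowered without decreasing any other component of $q$.

Given $y$, put $S=B\cup\{y\}$. The difference $v-U_S(u)$ is harmonic off $S$, zero on $B$, and non-negative at $y$. It is thus maximal at $y$, which gives $q_y(U_S(u))\le q_y(v)$. Consequently $L_y(u)\ge1-q_y(v)$ for all $y$.

Finally, $v$ is maximal at $c\in\arg\max u$, so $q_c(v)\ge1/d$. We obtain
$$\sum_yp_yL_y(u)-\big(1-\max_yp_y\big)\ge\sum_sq_s(v)\big(\max_yp_y-p_s\big)\ge\frac{\max_yp_y-p_c}{d}.$$
This proves the inequality and (F). Theorem 7 gives (S). ■

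Two chains are of particular interest.

*The complete chain.* For $w_{yc}=1/d$, formula (7) becomes
$$L_y(u)=\max_{S\ni y}\ \frac1{|S|}\sum_{c\in S\setminus\{y\}}(1+u_c-u_y).\tag{8}$$
This is the restricted max-margin loss, whose Fisher consistency is due to Nowak-Vila et al. (2022). It has $2^{d-1}-1$ hinge terms, and it has (K) by Lemma 6.

*The path.* Let $w_{c,c+1}=w_{c+1,c}=1$ and let all other rates vanish. Write
$$1-q_y=\sum_{c<y}q_c+\sum_{c>y}q_c .$$
For $y>1$, the first sum telescopes to $(y-1)/d+v_{y-1}-v_y$. At $v=U_S(u)$, it depends on $S$ only through the largest element of $S$ below $y$, and it vanishes if there is none. The second sum behaves in the same way on the other side. Hence (7) splits into two groups with $y-1$ and $d-y$ hinge terms. This *path machine* has (F) and (S) with $n_y=d-1$.

## 4. Size of the Dual Problem

We now count the margins required by Theorem 9.

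### 4.1 The Exact Number of Dual Variables

**Theorem 11** *Let a machine have (F) and (S), and suppose that it has (K) or is symmetric. Then*
$$n_y\ge2^{d-1}-1\qquad\text{for every class }y,$$
*and equality requires all hinge terms of $L_y$ to lie in one group. The symmetric machine (8) has all three properties and attains the bound. Any two of (F), (K), and (S) can be achieved with $n_y=d-1$ for all $y$.*

**Proof** All transition rates are positive. Under (K) this follows from Lemma 6. Under symmetry the rates are equal, and they are positive by irreducibility. Hence $h_S(c,s)>0$ for all $c\notin S$ and $s\in S$.

Consider a group of class $y$ with non-zero central margin $\nu$. Its support $B$ contains $y$ and at least one other class. Let $S\ni y$ be a set with $|S|\ge2$ that does not contain $B$. By (5), $\nu^S_s<0$ for every $s\in S\setminus\{y\}$, so $\nu^S$ has support exactly $S$. There are $2^{d-1}-1-2^{d-|B|}$ such sets. By Theorem 9, the group contains all these sweeps as well as $\nu$ itself. It therefore has at least
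$$2^{d-1}-2^{d-|B|}$$
hinge terms.

If some central margin has full support, its group has at least $2^{d-1}-1$ terms. Otherwise, at least two groups have non-zero central margins, because their sum $\Lambda_y$ has full support. Each has at least $2^{d-2}$ terms, and $n_y\ge2^{d-1}$. This proves the bound and the condition for equality.

The machine (8) and the path machine were treated in Section 3.4. LLW has (F) (Lee et al., 2004), and WW has (S). Both losses are affine near $0$ with a matrix of the form (3), so both have (K). ■

### 4.2 Aggregation Operators

The next result needs neither symmetry nor (K).

**Theorem 12** *If a machine has (F) and (S), then some class $y$ has a single group that contains a positive multiple of each margin vector $e_y-e_c$, $c\ne y$. In particular, every Fisher consistent machine with sum aggregation makes an error, for every $C>0$, on some fixed separable sample of $d+2$ points on the unit circle.*

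**Proof** Write $y\to z$ if $w_{yz}>0$. Choose such an edge for which the set $R$ of classes reachable from $z$ without visiting $y$ is as large as possible. We claim that $R=Y\setminus\{y\}$.

Otherwise, irreducibility gives an edge $y'\to z'$ entering $R\cup\{y\}$ from outside. All edges leaving $R$ end at $y$, so $z'$ can reach $y$ within $R\cup\{y\}$. It can then reach all of $R$ through $z$. These paths avoid $y'$, contradicting the maximality of $R$.

Since $\Lambda_{yz}<0$, some group of class $y$ has a central margin $\nu$ with $\nu_z<0$. For every $c\ne y$ we have $h_{\{y,c\}}(z,c)>0$. By (5), $\nu^{\{y,c\}}$ is a positive multiple of $e_y-e_c$, and Theorem 9 places it in this group.

The group thus has at least $d-1\ge2$ hinge terms. A Fisher consistent machine with sum aggregation therefore lacks (S), and Theorem 7 provides the sample. ■

So the failure on circle problems that Doğan et al. (2016) observed for LLW and for the reinforced machine of Liu and Yuan (2011) is shared by every Fisher consistent sum of hinge terms. Changing the target margins or adding further hinge terms cannot remove it while preserving consistency.

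### 4.3 Unequal Treatment of the Classes

The path machine avoids Theorem 11 through an uneven central matrix. By the proof of Lemma 6, a strongly regularized machine applies $\Lambda^\top$ to the class-wise density estimates. The condition number of $\Lambda$ on $E$, the ratio of its largest to its smallest singular value, measures the resulting distortion. It equals one under (K). Any fixed bound on it still forces exponential size.

**Theorem 13** *Let a machine have (F) and (S), and let the condition number of its central matrix be at most $\kappa$. Then*
$$\max_yn_y\ge\binom{\lfloor d/3\rfloor}{j},\qquad j=\Big\lceil\frac{d}{18\kappa}\Big\rceil-1 .$$
*Conversely, if $d=bm$ with positive integers $b$ and $m$, there is a machine with (F) and (S), condition number at most $2m$, and $n_y\le m+(m+1)^b$ for all $y$.*

**Proof** We first bound the number of out-neighbors of a set of classes. This step is a Cheeger-type estimate for singular values, in the spirit of Chatterjee (2023). Let $\sigma_{\min}$ and $\sigma_{\max}$ be the extreme singular values of $\Lambda$ on $E$. For $B\subset Y$ with $d/3\le|B|\le2d/3$, put
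$$v=\mathbf 1_B-\tfrac{|B|}{d}\mathbf 1,\qquad \Phi=\sum_{a\in B,\,c\notin B}w_{ac}>0.$$
Then $\|v\|^2\ge2d/9$.

The matrices $e^{-t\Lambda}$ are doubly stochastic, so they are Euclidean contractions. By stationarity, the expected number of jumps out of $B$ up to time $t$, summed over all starting classes, is $t\Phi$. Hence
$$\langle v,e^{-t\Lambda}v\rangle\ge\|v\|^2-t\Phi .$$
Write $v=\Lambda g$ with $\|g\|\le\|v\|/\sigma_{\min}$. Integration up to $T=\|v\|^2/\Phi$ gives
$$\frac{\|v\|^4}{2\Phi}\le\langle v,g-e^{-T\Lambda}g\rangle\le\frac{2\|v\|^2}{\sigma_{\min}} .$$
Thus $\Phi\ge\sigma_{\min}d/18$. The total rate into a class $c$ is $\Lambda_{cc}\le\sigma_{\max}$. So $B$ has at least $j+1$ out-neighbors outside $B$.

The lower bound is trivial for $j=0$, so let $j\ge1$. Take $y$, $z$, and $\nu$ from the proof of Theorem 12. Start with $B=\{z\}$ and $D=\emptyset$. In each step, take the smallest out-neighbor of $B$ outside $B\cup D\cup\{y\}$ and add it to $B$ or to $D$.

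At first, always add to $B$ until $|B|=\lceil d/3\rceil$. This is possible by the choice of $y$ and $z$. Then mark any $j$ of the next $\lfloor d/3\rfloor$ steps. Add to $D$ in the marked steps and to $B$ in the others, and stop after the last marked step. Before each of these steps, $d/3\le|B|\le2d/3$ and $|D\cup\{y\}|\le j$, so a candidate exists.

Different markings give different sets $D$, since at their first difference the same class is assigned differently. Every element of $D$ is reachable from $z$ through $B$. By (5), the sweep $\nu^{D\cup\{y\}}$ has support exactly $D\cup\{y\}$. Theorem 9 now gives the lower bound.

For the converse, arrange the classes in $b$ directed paths with $m$ classes each. Let $P$ be the doubly stochastic matrix that moves one step along a path and moves from the end of a path to the start of a uniformly chosen path. Apply Theorem 10 to $\Lambda=I-P$, which has norm at most $2$.

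The vectors depending only on the position along a path form an invariant subspace, on which $P$ is a cyclic shift. Its intersection with $E$ is trivial for $m=1$. For $m\ge2$, the singular values of $\Lambda$ on this intersection are at least $2\sin(\pi/m)\ge1/m$. The orthogonal complement is also invariant. There $P^m=0$, so $\Lambda^{-1}=\sum_{i<m}P^i$ has norm at most $m$. The condition number is therefore at most $2m$.

It remains to count the sweeps of $\Lambda_y$. If $S$ contains a class after $y$ on the same path, the first such class determines the sweep. Otherwise, the sweep is determined by the first element of $S$, if any, on each path. There are thus at most $m+(m+1)^b$ sweeps. ■

For $m$ dividing $d$, consider the machines with (F), (S), and condition number at most $2m$. The smallest value of $\log\max_yn_y$ among them is
$$\Theta\big(\tfrac dm\log(2m)\big).$$
Indeed, for $b=d/m\ge72$ the binomial coefficient is at least $(9m)^{b/72}$. For smaller $b$, the bound $d-1$ from Theorem 12 suffices.

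### 4.4 Discussion

Our bounds concern the size of the dual problem in the template, and they do not imply computational hardness. The loss (8) can be evaluated by sorting, and Nowak-Vila et al. (2022) write it as a linear program with $d$ variables and $O(d)$ constraints. Theorem 11 shows that a compact formulation of a machine with all three properties must leave the template of Definition 1.

Piecewise linearity also matters. Replacing the hinge in WW by a suitable differentiable loss gives a Fisher consistent sum over pairwise margins (Zhang, 2004). Our results apply to hinge terms and to exact Fisher consistency. We make no claim about approximate consistency or about machines with offsets.

## 5. Conclusion

For sum-to-zero machines built from sums of maxima of hinge terms, Fisher consistency and success on separable data can be combined only in a rigid way. All margins must be relative, their values near the origin define a Markov chain, and each group must contain every sweep of its central margin. Every irreducible chain with uniform stationary distribution occurs.

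Two consequences follow for the design of such machines. Sum aggregation, and with it a purely box-constrained dual problem, cannot provide both properties. Maximum aggregation can, but a machine that also treats the classes equally or remains consistent under strong regularization needs $2^{d-1}-1$ dual variables per example. The restricted max-margin loss is therefore of optimal size in the template.
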